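# One Cycle per Component: Higher-Order Coupling and Exactness of Max-Sum Diffusion on Supermodular Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Max-sum diffusion minimizes an upper bound on a weighted constraint satisfaction problem only locally. For permuted supermodular constraints, a local optimum is known to be exact if messages depend on single variables. Werner left open what happens when constraints are also coupled through larger sets of variables. We extend his theorem to coupling schemes in which these large couplings form a graph with at most one cycle per connected component, and to a wider class defined by reduction rules. Arities and finite domains are arbitrary. For constraints given by tables, a maximizer is recovered from the local optimum in polynomial time without knowing the orders of states. The cycle condition is also necessary whenever every large coupling has two variables of its own. Every graph violating it carries a supermodular instance on which diffusion, started from zero messages and run in a suitable order, stalls above the optimum. For exact schemes and supermodular instances with finite weights, the bound converges to the optimum geometrically, at a rate independent of the weights.

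**Index Terms**—weighted constraint satisfaction, linear programming relaxation, max-sum diffusion, supermodularity, coupling scheme, local consistency

## 1 Introduction

In the weighted constraint satisfaction problem (WCSP), one maximizes a sum of functions of discrete variables, each function involving only some of the variables. The linear programming (LP) approach of Schlesinger [3], [2] bounds the optimum from above and lowers the bound by passing messages between the functions. Max-sum diffusion and its relatives do this cheaply, but they can stop in a local optimum.

Werner [1] formulated the approach for any arity and any *coupling scheme*, which says what messages are allowed. His Theorem 16 shows that local optima are exact for permuted supermodular constraints if messages depend on single variables. The proof uses the fact that such messages preserve supermodularity. Messages on two or more variables destroy it, and [1, Footnote 8] asks whether diffusion still solves supermodular problems in their presence. These are the messages that appear when the relaxation is tightened by adding clusters.

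We consider schemes that link all occurrences of each variable, and call a coupling *large* if its message depends on at least two variables. Our contributions are the following.

**Exactness with large couplings:** Both conclusions of [1, Theorem 16] hold if the large couplings form a graph with at most one cycle per component. More generally, they hold if the scheme is *reducible* (Theorem 4). Couplings on single variables are unrestricted, and the known theorem is the case of a graph with no edges.

**Necessity:** If every large coupling has two variables that occur in no other large coupling, the cycle condition is necessary and sufficient (Theorem 6). No weaker condition on the graph alone suffices, even for diffusion started from zero (Theorem 7).

**Convergence:** On any exact scheme and supermodular instance with finite weights, diffusion closes the gap geometrically from any starting point (Theorem 9). The rate depends on the scheme and the domain sizes, and we do not claim that it is polynomial.

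We do not classify all schemes in which large couplings overlap. For the usual tightening by faces of a planar graph, Proposition 8 decides every case except components with exactly two independent cycles.

### 1.1 Other Works

Exactness of local optima for binary supermodular problems goes back to Schlesinger and Flach [4], see also [2], [7]. D. Schlesinger [5] handled unknown orders of states. The n-ary case is due to Werner [1] and Cooper et al. [6]. The messages in these works depend on single variables.

Kolmogorov, Thapper and Živný [8] characterized the languages solved by the *global* optimum of the basic LP. Adding couplings cannot worsen that optimum, so the question studied here concerns only local optima.

Large couplings are used by Sontag et al. [10], Kolmogorov [9], and Lev-Ran et al. [11]. Convergence of diffusion was studied by Schlesinger and Antoniuk [12] and by Voráček and Werner [13]. The latter prove convergence to a fixed point and an $O(1/\varepsilon)$ bound on the number of iterations needed to reach residual $\varepsilon$.

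We borrow several ideas. The acyclic case of Theorem 4 is ordinary dynamic programming combined with facts from [14]. Unrolling a single cycle is standard in the analysis of belief propagation [15]. Comparing ground states of an infinite chain by their pointwise minimum is the method of Aubry and Le Daeron [16]. Our counterexamples adapt the cycle inequalities of [17].

## 2 Notation and Problem Formulation

Let $V$ be a finite set of variables with finite domains $X_v$. For $A\subseteq V$, let $X_A=\prod_{v\in A}X_v$. If $x_A\in X_A$ and $C\subseteq A$, then $x_C$ denotes the restriction of $x_A$ to $C$.

A WCSP consists of constraints $f_A\colon X_A\to\mathbb R\cup\{-\infty\}$, $A\in E$. We name a constraint by its scope $A$ but allow repeated scopes. The task is to find

$$F^*=\max_{x_V}F(x_V),\qquad F(x_V)=\sum_{A\in E}f_A(x_A). \tag{1}$$

Given a total order on each domain, let $\wedge$ and $\vee$ be the componentwise minimum and maximum. A function $g$ is **supermodular** iff $g(x\wedge y)+g(x\vee y)\ge g(x)+g(y)$ for all $x,y$. An instance is supermodular iff all its constraints are. It is **permuted supermodular** iff this holds for some orders, which need not be known.

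Unary functions are supermodular, and so are sums of supermodular functions. A finite-valued function is supermodular iff its mixed second differences in every pair of variables are non-negative [14].

### 2.1 Coupling Schemes

We use the symmetric form of coupling [1, §3.1.1]. A **coupling** is a triple $j=(A,A',C)$, where $A,A'$ are different constraints and $C\subseteq A\cap A'$ is the **separator**. A **scheme** consists of the scopes $E$ and a set $J$ of couplings. The nested pair $(A,B)$ with $B\subset A$, used in most of [1], is the coupling $(A,B,B)$.

A scheme is **proper** iff, for every variable $v$, the constraints containing $v$ are connected by couplings whose separators contain $v$. This holds if $J$ contains $I_{\rm GAC}(E)$, which couples each non-unary constraint to a unary constraint on each of its variables.

A coupling is **large** iff $|C|\ge2$. The **coupling graph** is the multigraph whose nodes are the constraints and whose edges are the large couplings. A connected multigraph has at most one cycle iff it has no more edges than nodes.

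### 2.2 Local Optima

Each coupling $j=(A,A',C)$ carries a message $\varphi_j\colon X_C\to\mathbb R$, which is added to $f_A$ and subtracted from $f_{A'}$. Doing so for all $j$ gives the reparameterization $f^\varphi$. It has the same objective $F$, hence

$$F^*\le U(\varphi)=\sum_{A\in E}\max_{x_A}f_A^\varphi(x_A). \tag{2}$$

A joint state $x_A$ is **active** iff it maximizes $f_A^\varphi$ and its value is finite.

**Definition 1.** *A family $R$ of non-empty sets $R_A\subseteq X_A$ is **consistent** iff $R_A$ and $R_{A'}$ have the same projection on $C$ for every $(A,A',C)\in J$. A **support** is a consistent family of active joint states. We call $\varphi$ a **local optimum** iff $f^\varphi$ has a support.*

In the terms of [1, §5], this says that the $J$-consistency closure of the active joint states has no empty relation.

**Definition 2.** *A scheme is **exact** iff, for all domains and all permuted supermodular $f$, every local optimum satisfies $U(\varphi)=F^*$.*

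### 2.3 Max-sum Diffusion

Let $a(x_C)=\max_{x_{A\setminus C}}f^\varphi_A(x_A)$ and $b(x_C)=\max_{x_{A'\setminus C}}f^\varphi_{A'}(x_{A'})$ be the two max-marginals of a coupling $j=(A,A',C)$. For finite weights, the diffusion **iteration** on $j$ is

$$\varphi_j\leftarrow\varphi_j+(b-a)/2. \tag{3}$$

It makes both max-marginals equal to $(a+b)/2$ and does not increase $U$. A **sweep** applies (3) once to every coupling, in any order.

## 3 Exact Schemes

### 3.1 Meet-closed Schemes

We prove a property stronger than exactness, because it is suitable for induction. Write $\bigwedge R_A$ for the componentwise minimum of the joint states in $R_A$.

**Definition 3.** *A scheme, not necessarily proper, is **meet-closed** iff for all ordered domains, all supermodular $f$, all $\varphi$ and every support $R$ of $f^\varphi$, each joint state $\bigwedge R_A$ is active.*

Parts of a scheme that are not joined by any coupling can be checked separately.

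We will use the following **trimming convention**. Given $R$, set $f_A(x_A)=-\infty$ unless $x_A\ge\bigwedge R_A$. This adds unary functions, so it preserves supermodularity. It keeps $R$ a support and creates no new active states. After trimming, it suffices to find an active joint state of $A$ that lies below all members of $R_A$, because such a state must equal $\bigwedge R_A$.

A family $y=(y_A)_{A\in E}$ of joint states is **coherent** iff $y_A$ and $y_{A'}$ agree on $C$ for every coupling $(A,A',C)$.

**Proposition 1.** *Let $f$ be supermodular. If $y$ and $z$ are coherent families of active joint states of $f^\varphi$, so is $y\wedge z$.*

*Proof:* The families $y\wedge z$ and $y\vee z$ are coherent, and the messages cancel in the sum over any coherent family. Hence supermodularity of $f$ gives

$$\sum_A f^\varphi_A(y_A\wedge z_A)+\sum_A f^\varphi_A(y_A\vee z_A)\ge 2U(\varphi).$$

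No term on the left exceeds the maximum of its constraint, so every term attains it. □

In particular, a single constraint with no couplings is meet-closed.

### 3.2 A Single Cycle

On a tree, every member of a support extends to a coherent family of active states. On a cycle this fails. For example, take the crisp Boolean constraints $x_u\le x_v$ and $x_v\le x_u$, coupled once on $u$ and once on $v$. The joint state $(0,1)$ of the first belongs to a support but to no coherent active family. The next proof shows that such states cannot lie below the least coherent active family.

**Proposition 2.** *A scheme whose couplings form a single cycle through all its constraints is meet-closed.*

*Proof:* Apply the trimming convention. Let the constraints be $A_1,\dots,A_n$ in cyclic order, and extend the indices periodically to all $t\in\mathbb Z$. Let $C_t$ be the separator between $A_t$ and $A_{t+1}$. Let $\psi_t$ be the term that this coupling adds to $f_{A_t}$ and subtracts from $f_{A_{t+1}}$.

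A *walk* is a sequence $(y_t)_{t\in\mathbb Z}$ with $y_t\in X_{A_t}$ such that $y_t$ and $y_{t+1}$ agree on $C_t$. It is *active* iff every $y_t$ is active. Periods of walks are always taken to be multiples of $n$. Meets and joins of walks are walks, and every walk satisfies

$$\sum_{p<t\le q}f^\varphi_{A_t}(y_t)=\sum_{p<t\le q}f_{A_t}(y_t)+\psi_q(y_q)-\psi_p(y_p). \tag{4}$$

*Step 1.* If $y,z$ are active walks, then $y\wedge z$ is active in each of the following cases:

- (i) $y$ and $z$ are periodic;
- (ii) $y_t\ge z_t$ for all sufficiently large $|t|$.

In case (i), let $q-p$ be a common period. The boundary terms in (4) then cancel for each of $y$, $z$, $y\wedge z$, $y\vee z$. In case (ii), take any sufficiently large $-p$ and $q$. At $p$ and $q$ we have $y\wedge z=z$ and $y\vee z=y$, so the boundary terms of $y\wedge z$ and $y\vee z$ add up to those of $y$ and $z$. In both cases, the argument of Proposition 1 applies to the sum over $p<t\le q$.

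*Step 2.* Every $r\in R_{A_i}$ lies on an active walk whose two tails coincide with tails of active periodic walks.

Indeed, by consistency we can fix, for each member of each $R_{A_t}$, one compatible successor in $R_{A_{t+1}}$ and one compatible predecessor in $R_{A_{t-1}}$, with the choice depending on $t$ only modulo $n$. Starting from $r$, follow successors forwards and predecessors backwards. By finiteness, both sequences are eventually periodic. In particular, active periodic walks exist.

*Step 3.* There is an active walk $z$ of period $n$ lying below every active periodic walk.

If $y$ is active and periodic, the meet of its finitely many shifts by multiples of $n$ is active by (i). This meet has period $n$ and lies below $y$. So we can take for $z$ the meet of all active walks of period $n$, which is again active by (i).

*Step 4.* Every $r\in R_{A_i}$ satisfies $r\ge z_i$.

Let $y$ be the walk through $r$ from Step 2. By Step 3, both its tails lie above $z$. By (ii), the walk $w=y\wedge z$ is active, and it equals $z$ outside a finite interval. For large $m$, repeating the section $(w_t)_{-mn<t\le mn}$ therefore gives an active periodic walk. By Step 3 this walk lies above $z$. Hence $r=y_i\ge w_i\ge z_i$.

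Thus $z_i$ is active and lies below all members of $R_{A_i}$. □

### 3.3 Reductions

**Definition 4.** *A scheme is **reducible** iff the following rules can turn it into a scheme in which every connected part is a single constraint or a cycle.*

1. *Delete a coupling with $|C|\le1$.*
2. *Delete a coupling $(A,A',C)$ if $A$ and $A'$ are joined by a path of other couplings whose separators all contain $C$.*
3. *Delete a constraint that takes part in exactly one coupling, together with that coupling.*
4. *If a connected part has at least one coupling and a variable $w$ lies in all its separators, delete $w$ from all scopes and separators of that part.*

If every component of the coupling graph has at most one cycle, the scheme is reducible by rules 1 and 3.

**Proposition 3.** *Every reducible scheme is meet-closed.*

*Proof:* By Propositions 1 and 2, it suffices to show that a scheme is meet-closed if one application of a rule turns it into a meet-closed scheme. Let $f$, $\varphi$, $R$ be given, and apply the trimming convention.

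*Rule 1.* Absorb the message into the two constraints. They stay supermodular, $f^\varphi$ is unchanged, and $R$ is a support in the smaller scheme.

*Rule 2.* Send the message along the other path instead. Again $f^\varphi$ is unchanged and $R$ remains a support.

*Rule 3.* Let the deleted constraint $A$ be coupled to $A'$ on $C$. Write $f_A^\varphi=f_A+\psi$, where $\psi$ depends only on $x_C$. The function $m(x_C)=\max_{x_{A\setminus C}}f_A(x_A)$ is supermodular, as one sees by taking the meet and join of two maximizing extensions.

In the smaller scheme, replace $f_{A'}$ by $f_{A'}+m$ and keep the remaining messages. The reparameterized constraint on $A'$ is then $f^\varphi_{A'}+(m+\psi)$. Here $m+\psi$ is the max-marginal of $f_A^\varphi$, so both summands are maximal on $R_{A'}$. Hence the remaining sets of $R$ form a support.

It follows that $\bigwedge R_B$ is active for $B\ne A,A'$, and that $\bigwedge R_{A'}$ maximizes both summands. So $\bigwedge R_{A'}$ is active for $f^\varphi_{A'}$, and $A$ has an active state $y$ with $y_C=(\bigwedge R_A)_C$.

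For $r\in R_A$ we have $(y\wedge r)_C=y_C$ and $(y\vee r)_C=r_C$. Thus $\psi$ does not affect the supermodular inequality for $y$ and $r$, and $y\wedge r$ is active. Replacing $y$ by $y\wedge r$ for each $r$ in turn gives an active state below all of $R_A$.

*Rule 4.* Consider only the affected part. All its sets $R_A$ have the same projection $S$ on $w$. For $a\in S$, substitute $x_w=a$ in all constraints and messages, and let $R_A^a$ consist of the members of $R_A$ with $x_w=a$. The constraints stay supermodular. Since $w$ lies in every separator, $R^a$ is a support in the smaller scheme.

Hence the states $y^a_A=\bigwedge R^a_A$ are active after the substitution. They are active in $f^\varphi$ as well, because the substitution preserves the maxima. Each family $y^a$ is coherent. By Proposition 1, the states $\bigwedge_{a\in S}y_A^a=\bigwedge R_A$ are active. □

### 3.4 The Exactness Theorem

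**Theorem 4.** *Let a proper scheme be reducible; in particular, it suffices that its coupling graph has at most one cycle per component. Let $f$ be permuted supermodular and let $\varphi$ be a local optimum. Then $U(\varphi)=F^*$. If the constraints are given by tables, a maximizer of (1) can be found from $f^\varphi$ in polynomial time without knowing the orders of states.*

*Proof:* Let $R$ be a support. As the scheme is proper, all sets $R_A$ with $v\in A$ have the same projection $S_v$ on $v$. Put $x_v=\min S_v$ in the orders that make $f$ supermodular. Then $x_A=\bigwedge R_A$ is active for every $A$ by Proposition 3. Thus $F(x_V)=U(\varphi)$.

To find a maximizer without the orders, fix the variables one at a time. Accept a state for the next variable iff there is a support all of whose members agree with this state and with the states fixed before. This is tested in polynomial time. Start from the agreeing active states, and repeatedly delete any state that has no partner across some coupling.

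If the partial assignment extends to a maximizer, the test succeeds, because all joint states of a maximizer are active.

Conversely, suppose the test succeeds. Forbid all joint states that disagree with the partial assignment. The instance stays permuted supermodular, and $\varphi$ is its local optimum with the same bound. By the first paragraph, its optimum is $U(\varphi)$. So the partial assignment extends to a maximizer. □

Theorem 16 of [1] is the case $J=I_{\rm GAC}(E)$.

**Example 1.** In a grid with binary constraints, add constraints on some unit squares and couple each to its four sides, as in [1, Example 8]. Call two squares adjacent if they share a side. The scheme is exact if each connected set of added squares contains at most one cycle of adjacent squares. This allows strips, trees, and rings of any length with trees attached. □

**Example 2.** To a binary WCSP, add any triplets $\{r,u,v\}$ with a common root $r$, each coupled to its three pairs. Such groups of triplets are generated in [11]. The coupling graph can have arbitrarily many cycles. Still, the scheme is reducible. After rule 1, rule 3 removes the pairs $\{u,v\}$ of the triplets, rule 4 removes $r$, and rule 1 removes the remaining couplings. □

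### 3.5 Supermodular Objectives

Theorem 4 applies to every reparameterization of a supermodular instance. With large couplings, this includes instances whose individual constraints are not supermodular. The regrouping used below is known for Boolean ternary constraints [18].

**Corollary 5.** *Let the scheme be proper and reducible, and let any two constraints share at most two variables. For every pair $\{u,v\}$, let the constraints containing it be connected by couplings with separator $\{u,v\}$. If the weights are finite and the objective $F$ is supermodular for some orders of states, then the conclusions of Theorem 4 hold.*

*Proof:* Fix $\{u,v\}$ and two consecutive states of each of $u$ and $v$. For $A\supseteq\{u,v\}$, let $\mu_A$ be the minimum over $x_{A\setminus\{u,v\}}$ of the corresponding mixed second difference of $f_A$. The sets $A\setminus\{u,v\}$ are disjoint, so these minima can be attained simultaneously. Supermodularity of $F$ gives $\sum_A\mu_A\ge0$.

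By double summation, construct $\psi_A(x_u,x_v)$ whose mixed differences are these numbers $\mu_A$. Choose one $A_0\supseteq\{u,v\}$, and move $\psi_A$ from every other such $A$ to $A_0$ along the couplings. All mixed differences in $(u,v)$ become non-negative, and those in other pairs are unchanged.

Doing this for all pairs shows that $f$ is a reparameterization of a supermodular instance, to which Theorem 4 applies. □

**Example 3.** For Boolean variables, let $f_{123}$ be the indicator of $x_1\ne x_2$ and $f_{124}$ the indicator of $x_1=x_2$. Then $F=1$. With $I_{\rm GAC}(E)$ alone, $\varphi=0$ is a local optimum with bound 2. After the two constraints are coupled on $\{1,2\}$, Corollary 5 applies. □

## 4 Schemes with More Cycles

### 4.1 Necessity of the Cycle Condition

A variable is **private** to a large coupling iff it lies in the separator of this coupling and of no other large coupling.

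**Theorem 6.** *Let a scheme be proper and let every large coupling have two private variables. Then the scheme is exact iff its coupling graph has at most one cycle per component.*

*If the condition fails, there is a supermodular instance with finite weights and four states per variable, and messages $\varphi$ with $U(\varphi)\ge F^*+2$ at which both max-marginals of every coupling are constant functions.*

*Proof:* Sufficiency is Theorem 4. Suppose some component has more edges than nodes. Repeatedly delete its nodes of degree one. This leaves a connected multigraph $K$ with $n$ nodes, $m>n$ edges, and all degrees at least 2.

*Messages.* Let every domain be $\{0,1,2,3\}$, and let $c(t)=\cos(\pi t/2)$ for $t\in\mathbb Z_4$. Then $1-c(t)$ is the distance from $t$ to $0$ on the 4-cycle, and

$$-c(t)=c(t+2)=c(2-t). \tag{5}$$

For each edge $e=(A,A',C)$ of $K$, choose two private variables $u_e,v_e$ and put

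$$\varphi_e=c(x_{v_e}-x_{u_e}+k_e), \tag{6}$$

where $k_e\in\mathbb Z_4$ is chosen below. All other messages are zero.

Fix a spanning tree of $K$ and an edge $e_0$ outside it. Using (5), write the term that each end of $e$ receives as $c(x_{\rm head}-x_{\rm tail}+\kappa)$:

| end of $e$ | tail | head | $\kappa$ |
|---|---|---|---|
| $A$ | $u_e$ | $v_e$ | $k_e$ |
| $A'$, if $e\neq e_0$ | $v_e$ | $u_e$ | $2-k_e$ |
| $A'$, if $e=e_0$ | $u_e$ | $v_e$ | $2+k_e$ |

We want the numbers $\kappa$ at every node to sum to 2 modulo 4. Their total over all nodes is $2m+2k_{e_0}$. Choose $k_{e_0}\in\{0,1\}$ so that this total is $2n$ modulo 4, and put $k_e=0$ on the other non-tree edges.

Now root the tree and proceed from the leaves. At each non-root node, choose $k_e$ on the edge to its parent so that the sum at the node is 2. The total then forces the sum at the root to be 2.

*Constraints.* At a node $A$ of degree $d$ in $K$, number the incident ends by $i\in\mathbb Z_d$. Let $p_i$ and $q_i$ be their tails and heads; these $2d$ variables are distinct. Put

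$$f_A=-3\sum_{i\in\mathbb Z_d}(x_{q_i}-x_{p_{i+1}})^2, \tag{7}$$

with ordinary integer arithmetic. All other constraints are zero. The instance is supermodular and $F^*=0$.

*Maxima.* We have $f_A^\varphi=f_A+\sum_i c(t_i)$, where $t_i=x_{q_i}-x_{p_i}+\kappa_i$. If $x_{q_i}\neq x_{p_{i+1}}$ for some $i$, this value is at most $d-3$. Otherwise $\sum_i t_i=2$ in $\mathbb Z_4$. The triangle inequality on the 4-cycle then gives $\sum_i(1-c(t_i))\ge2$, so the value is at most $d-2$.

Moreover, any states of one pair $(p_i,q_i)$ extend to a joint state of value $d-2$. They determine $t_i$. Put $t_{i'}=2-t_i$ for one $i'\ne i$, and let the remaining $t$'s be zero. These numbers sum to 2, so they are realized by a joint state with $f_A=0$. By (5), its value is $d-2$.

*Conclusion.* The function $f_A^\varphi$ depends only on the variables $p_i,q_i$. By privacy, any large separator meets these variables within a single pair, and the same is trivially true of smaller separators. Hence the max-marginals of all couplings are constant. The active joint states therefore form a support, and

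$$U(\varphi)=\sum_{A\in K}(\deg_K A-2)=2(m-n)\ge2. \qquad\square$$

At these messages, diffusion moves only constants and never lowers the bound.

The result carries over to nested couplings. Replace $(A,A',C)$ by a zero constraint on $C$, coupled to $A$ and $A'$ with messages $\varphi_e$ and $-\varphi_e$. This subdivides an edge of the coupling graph and leaves the new constraint zero.

### 4.2 Starting from Zero Messages

The messages (6) can be produced by diffusion itself.

**Theorem 7.** *Let $H$ be a loopless multigraph in which some component has more than one cycle. There is a scheme containing $I_{\rm GAC}(E)$ whose coupling graph is $H$ up to isolated nodes, a supermodular instance with finite weights, and an order of the couplings, such that diffusion (3) started from $\varphi=0$ always has $U(\varphi)\ge F^*+2$.*

*Proof:* Give each edge $e$ of $H$ two new four-state variables $u_e,v_e$, which form its separator. The scope of a node $A$ consists of the variables of its edges and a new Boolean variable $h_A$. Add unary constraints and the couplings $I_{\rm GAC}(E)$. Take $K$, $n$, $m$ and the functions (6) from the previous proof, and denote the latter by $\bar\varphi_e$.

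Let $\mu(x,y)=\lambda(3-x)(3-y)-\lambda(x+y)$. For an edge $e=(A,A',C)$ of $K$, define $g_{e,A}=\mu-\bar\varphi_e$ and $g_{e,A'}=\mu+\bar\varphi_e$, as functions of $(x_{u_e},x_{v_e})$. For $A\in K$, put

$$f_A=\begin{cases}M+\sum_{e\in K,\ e\text{ at }A}g_{e,A}&\text{if }x_{h_A}=0,\\ \text{the function (7)}&\text{if }x_{h_A}=1,\end{cases}\qquad f_{h_A}=L\,x_{h_A}.$$

All other constraints are zero. We choose $\lambda$, then $M$, then $L$ sufficiently large.

For large $\lambda$, both branches of $f_A$ are supermodular, and the second minus the first is non-decreasing in every variable. Thus $f_A$ is supermodular. For large $L$, we have $F^*=nL$.

Let the sweep begin with the edges of $K$. For large $M$, the max-marginals on their separators are attained with $x_{h_A}=0$ throughout this phase. That branch is, and remains, a sum of functions of disjoint pairs. So the two max-marginals on $e$ are $g_{e,A}$ and $g_{e,A'}$ up to constants, and (3) sets $\varphi_e=\bar\varphi_e$ up to a constant.

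Next come the couplings on the variables $h_A$, $A\in K$. For large $L$, afterwards only states with $x_{h_A}=1$ are active. On the other variables, the active states of $A$ are now those of Theorem 6, and $U=nL+2(m-n)$.

From this moment, the two max-marginals on each $h_A$ differ by a constant, and all other max-marginals are constant. Every later iteration moves only a constant and leaves $U$ unchanged. □

### 4.3 Tightening by Cycles

When cycles of a binary WCSP are added as clusters, the separators overlap and Theorem 6 does not apply. Theorem 4 is still nearly sharp there.

Let $\mathcal Z$ be a set of cycles of a graph $G$ such that each edge lies on at most two of them. Put constraints on the vertices and edges of $G$ and on the cycles in $\mathcal Z$. Let $J$ contain $I_{\rm GAC}(E)$ and, in addition, couple each cycle to its edges. Let $D$ be the multigraph on $\mathcal Z$ with one edge for each shared edge of $G$.

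**Proposition 8.** *This scheme is exact if every component of $D$ has at most one cycle. If some component has three or more independent cycles, the scheme is not exact, even for Boolean variables and zero constraints on $\mathcal Z$.*

*Proof:* The coupling graph arises from $D$ by subdividing edges and adding leaves and isolated nodes. So the first claim follows from Theorem 4.

For the second claim, let the component have $n$ nodes, and take a connected spanning subgraph of it with $n+2$ edges. Orient these edges so that every in-degree is odd. As in Theorem 6, this is done from the leaves of a spanning tree, and the root is satisfied because $n+2\equiv n \pmod 2$.

For a cycle $Z$ in the component and its edge $uv$, let $s_{Z,uv}=-1$ if $uv$ is a chosen edge oriented into $Z$, and $s_{Z,uv}=1$ otherwise. With states $\pm1$, put

$$\varphi_{Z,uv}=s_{Z,uv}\,x_ux_v,\qquad f_{uv}=\sum_{Z\ni uv}s_{Z,uv}\,x_ux_v,$$

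and let all other constraints and messages be zero. The coefficient of each $f_{uv}$ is 0, 1 or 2. So the instance is supermodular and $F^*=\sum_Z|Z|-2(n+2)$, where $Z$ ranges over the component.

We have $f^\varphi_{uv}=0$. The terms of $f_Z^\varphi$ are $\pm1$ and their product is $-1$, so $\max f_Z^\varphi=|Z|-2$. Any single term can be the negative one, and all signs of $x$ can be reversed. Hence the max-marginals of all couplings are constant. Thus $\varphi$ is a local optimum with $U(\varphi)=F^*+4$. □

## 5 Convergence on Exact Schemes

Exactness concerns local optima. We now show that it also forces diffusion to approach the true optimum.

We use Hoffman's bound [19] in the following form. For a fixed feasible system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

**Theorem 9.** *Fix an exact scheme and the domains, and let $T=\sum_A|X_A|$. There is $\rho<1$ such that, for every permuted supermodular $f$ with finite weights and every initial $\varphi$, any $T$ sweeps multiply the gap $U(\varphi)-F^*$ by at most $\rho$.*

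*Proof:* There are finitely many orders of the domains, so we may fix them. Define the slacks $s_A(x_A)=\max f_A^\varphi-f_A^\varphi(x_A)$. The gap equals $\min_{x_V}\sum_As_A(x_A)$.

*Step 1.* There is a constant $N$ such that the gap is at most $N\varepsilon$ whenever all slacks on some consistent family $R$ are at most $\varepsilon$.

The non-negative vectors of the form $-f^\varphi$, with $f$ finite and supermodular, form a polyhedral cone. It contains $s$, since adding constants preserves supermodularity. Its members vanishing on $R$ form a non-empty subcone. By Hoffman's bound, this subcone contains a vector $s'$ with $\|s-s'\|_\infty\le N_R\,\varepsilon$.

For $-s'$, the family $R$ is a support and the bound is zero. By exactness, some $x_V$ has $\sum_As'_A(x_A)=0$. Hence $\sum_As_A(x_A)\le|E|N_R\,\varepsilon$. We take the maximum of $|E|N_R$ over the finitely many $R$.

*Step 2.* Consider one iteration on $(A,A',C)$. Let $P(x_C)$ and $Q(x_C)$ be the least slacks of extensions of $x_C$ in $A$ and in $A'$. The bound falls by $\delta=\min(P+Q)$, and the new slack of $A$ is

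$$s_A^{\rm new}(x_A)=s_A(x_A)+\tfrac12\big[Q(x_C)-P(x_C)-\delta\big]\ge\tfrac12\big[s_A(x_A)+Q(x_C)-\delta\big].$$

Let $\Delta\ge\delta$ be the total decrease over the $T$ sweeps, and write $\hat s=s+\Delta$. Then $\hat s_A(x_A)\le2\hat s_A^{\rm new}(x_A)$. Likewise, some $y_{A'}$ agreeing with $x_A$ on $C$ has $\hat s_{A'}(y_{A'})\le2\hat s_A^{\rm new}(x_A)$. The same holds with $A$ and $A'$ exchanged.

*Step 3.* For $t=0,\dots,T$, let $R_A^t$ consist of the joint states with $\hat s_A\le2^{|J|(T-t)}\Delta$ after $t$ sweeps. The sets $R_A^T$ are non-empty.

Apply Step 2 backwards through sweep $t$. It shows that $R^t_A\subseteq R^{t-1}_A$. It also shows that every member of $R_A^t$ has a partner in $R^{t-1}_{A'}$ across each coupling between $A$ and $A'$.

The total size of each family $R^t$ lies between 1 and $T$, so $R^{t-1}=R^t$ for some $t$. This family is consistent. By Step 1 and monotonicity of $U$, the final gap $\gamma_T$ and the initial gap $\gamma_0$ satisfy

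$$\gamma_T\le M\Delta=M(\gamma_0-\gamma_T),\qquad M=2^{|J|T}N.$$

So we can take $\rho=M/(M+1)$. □

**Corollary 10.** *For a loopless multigraph $H$, consider all proper schemes whose coupling graph is $H$ up to isolated nodes. The following are equivalent:*

1. *Every component of $H$ has at most one cycle.*
2. *All these schemes are exact.*
3. *On all these schemes, for every permuted supermodular instance with finite weights and every sequence of sweeps started from $\varphi=0$, the bound converges to $F^*$.*

*Proof:* Theorem 4 gives 1⇒2, Theorem 9 gives 2⇒3, and Theorem 7 gives 3⇒1. □

## 6 Conclusion

Local optima can solve supermodular problems even when the messages destroy supermodularity. Among conditions on the coupling graph alone, the exact limit is one cycle per component. The condition is easy to maintain while clusters are added, so a solver can tighten the relaxation within this limit and keep its guarantee on supermodular instances.

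Three questions remain open here:

- Reducibility is sufficient for exactness, but we do not claim it is necessary when separators overlap or coincide.
- Proposition 8 does not decide components with exactly two independent cycles.
- Theorem 7 uses the symmetric iteration (3). For purely nested couplings we have exhibited non-optimal local optima, but not a run from zero that reaches one.
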